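# Bounding the Error of Multi-Component Floats in Hyperbolic Space: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A point of hyperbolic space becomes harder to store the farther it lies from the origin. Yu and De Sa (NeurIPS 2021) proposed storing it with multi-component floats (MCF) in the upper half-space model, and their main theorem bounds the resulting error. In this paper, we prove that bound in three lines, with slightly better constants, in every dimension and for every number of components. The proof needs only the relative error of a single rounding and the inequality $2s\le 1+s^2$. The original theorem is written with equality signs and cannot hold in that form, so we also determine the true error up to absolute constants. This gives the correct form of its two asymptotic regimes.

## 1 Introduction

Hyperbolic space is a popular home for embeddings of trees and other hierarchies, because its balls grow exponentially with their radius. The same growth makes it difficult to represent on a computer. Far from the origin, rounding the coordinates of a point can move it a long way.

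Yu and De Sa [10] address this by storing each horizontal coordinate of the upper half-space as a sum of $m$ floats. Their main result, Theorem 4 of [10], bounds the worst error on a ball about the origin. It shows that the radius of accurate storage grows linearly in $m$.

In this paper, we show how to **obtain the whole bound from one rounding estimate and one use of the AM–GM inequality**. The idea is to follow the remainder that rounding leaves behind, so that the stored components never need to be estimated. Our contributions are these:

- We recall the theorem in section 3 and the format in section 4. The theorem must be read as an upper bound, which is also the only direction argued in [10].
- We give that bound at full strength in section 5 (Theorem 1), followed by its forms near and far from the origin. The short proof is the first one in the Appendix.
- We give a matching lower bound in section 6. The short proof does not depend on it. It shows that the parts of the printed statement we have changed had to be changed.

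## 2 Related Work

Sala et al. [7] show that any model of hyperbolic space needs a number of bits linear in the radius to be represented. Yu and De Sa [9] analyze the floating-point error of the Lorentz model and control it with integer tilings. Mishne et al. [5] compute the usable radii of the Poincaré ball and Lorentz models, and Bdeir and Landwehr [1] bound the storage error in polar coordinates. MCF was later implemented in the MCTensor library [11], and van Spengler and Mettes [8] analyze distance computations with expansions in the Poincaré ball.

The closest work is the appendix of [10], which contains the only earlier proof of the theorem that we know. It bounds the smallest component in terms of the largest, replaces the largest by the exact coordinate, and expands a perturbed denominator. It then eliminates $\|x\|^2$ with the distance formula, substitutes $t=1/x_n$, and maximizes a quadratic in $t$. Its last step passes from the coefficient $2^{-2(m-1)}$ to the stated $2^{-2m}$ without an argument. We keep its insight that the ratio $\|x\|/x_n$ governs the error and is at most $\cosh d$. We need none of the manipulations just listed, and we reach the stated coefficient.

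Sums of floats as a high-precision format go back to Dekker [2] and Priest [6]; see also Hida et al. [3]. The error bound for one rounding is textbook material [4]. Its iteration is folklore, as is the extra bit per component used in section 6. We claim none of these ingredients as new, and we prove what we use.

## 3 The Representation Problem

**The upper half-space model.** Let $n\ge2$ and $\mathcal U^n=\{x\in\mathbb R^n:x_n>0\}$, with origin $O=(0,\dots,0,1)$. Hyperbolic distance is given by

$$\cosh d_H(x,y)=1+\frac{\|x-y\|^2}{2x_ny_n},\qquad\text{so that}\qquad \cosh d_H(x,O)=\frac{1+\|x\|^2}{2x_n}.\tag{1}$$

If $x$ is stored as $\hat x$, the worst case error within distance $d$ of the origin is

$$\delta_d=\sup\{d_H(x,\hat x): d_H(x,O)\le d\}.$$

**Floating-point numbers.** We use binary floats with $p\ge3$ significant bits. As in [10], overflow and underflow are excluded, so exponents are unrestricted. The map $\mathrm{fl}$ rounds to a nearest float, with any rule for ties. Put

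$$\epsilon=2^{1-p},\qquad u=\epsilon/2\le 1/8.$$

Thus the machine epsilon $\epsilon$ is the gap between $1$ and the next float. This is the convention in the proof of [10, Theorem 4], and section 6 shows that the bound requires it. Floats in $[2^k,2^{k+1}]$ are $2^k\epsilon$ apart, and zero is stored exactly. Hence

$$|a-\mathrm{fl}(a)|\le u|a|\qquad\text{for all } a\in\mathbb R.\tag{2}$$

**The statement of Yu and De Sa.** For storage with $m$ components, Theorem 4 of [10] asserts that $\delta_d=B_d$, where

$$B_d=\operatorname{arcosh}\left(1+\epsilon^2+\frac{\epsilon^{2m}(1+\epsilon)}{2^{2m}}\cosh^2 d\right).$$

It adds two asymptotic forms:

- *Near regime:* $\delta_d=2\epsilon+o(\epsilon)$ for $d<m\log(1/\epsilon)$.
- *Far regime:* $\delta_d=2d+2m\log(\epsilon/2)+o(\epsilon^{-2m}e^{-2d})$ for $d\ge m\log(1/\epsilon)$.

The equality is false as written: the origin is stored exactly, so $\delta_0=0<B_0$. The guarantee that the theorem provides is $\delta_d\le B_d$.

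## 4 Storing Points with MCF

An $m$-component float, for $m\ge1$, stores a real number $a$ by rounding it and letting each further component record what the earlier ones missed:

$$r_0=a,\qquad a^{(j)}=\mathrm{fl}(r_{j-1}),\qquad r_j=r_{j-1}-\mathrm{fl}(r_{j-1})\qquad(1\le j\le m).$$

The stored value is the exact sum $a^{(1)}+\dots+a^{(m)}=a-r_m$. The storage error is therefore the last remainder $r_m$.

We work in the $m$-**xMC-Halfspace** model of [10]. The first $n-1$ coordinates of $\hat x$ are obtained in this way, and the height is a single float, $\hat x_n=\mathrm{fl}(x_n)$.

## 5 Bounding the Error of MCF

Every rounding shrinks the remainder by a factor of $u$, so $m$ components have relative error at most $u^m$. The metric magnifies a relative error by about $\|x\|/x_n$, and (1) displays $\cosh d_H(x,O)$ as an upper bound for this ratio. These two observations give the theorem.

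**Theorem 1.** *For all $n\ge2$, $m\ge1$ and $d\ge0$,*

$$\delta_d\le\operatorname{arcosh}\left(1+\frac{\epsilon^2}{4}+\frac{\epsilon^{2m}}{2^{2m}}\cosh^2d\right)<B_d.$$

The two regimes follow with explicit constants.

**Corollary 2.**

*(a) If $d\le(m-1)\log(2/\epsilon)$, then $\delta_d\le\epsilon$. If $d\le m\log(1/\epsilon)$, then $\delta_d\le\epsilon+2^{1-m}$.*

*(b) For every $d\ge0$,*

$$\delta_d\le 2d+2m\log(\epsilon/2)-\log2+6\,(\epsilon/2)^{-2m}e^{-2d}.$$

*Moreover, $\delta_d\le2d+2m\log(\epsilon/2)$ once $d\ge m\log(2/\epsilon)+1$.*

Part (a) is the linear growth of the safe radius with $m$. Part (b) gives the far regime of [10] as an upper bound for $d\to\infty$, with no remainder needed. The term $-\log2$ shows that this regime, too, is not an equality.

## 6 Tightness

Corollary 2(a) promises an error of order $\epsilon$ only up to radius about $(m-1)\log(1/\epsilon)$, whereas [10] has $m\log(1/\epsilon)$. The next result shows that the smaller radius is the correct one.

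**Theorem 3.** *Let $\eta=2^{1-m}u^m$. Whenever $\cosh d\ge2$,*

$$\frac{u^2+\eta^2\cosh^2d}{12}\le\cosh\delta_d-1\le\frac{u^2+\eta^2\cosh^2d}{2(1-u)}.$$

*For all sufficiently large $d$, we also have*

$$\cosh\delta_d-1\ge\frac{\eta^2\cosh^2d}{2(1+u)(1+2u)^2}.\tag{3}$$

**The near regime.** Fix $m$ and $0<\theta<1$, put $d=(m-\theta)\log(1/\epsilon)$, and let $\epsilon\to0$. Then $\eta\cosh d=\Theta(\epsilon^\theta)$, so Theorem 3 gives $\delta_d=\Theta(\epsilon^\theta)$. The printed near regime therefore fails even as an upper bound, and the coefficient $m-1$ in Corollary 2(a) cannot be increased.

**The far regime.** By (3) and the upper bound, $\cosh\delta_d=\frac12\eta^2\cosh^2d\,(1+O(u))$ for all sufficiently large $d$. Since $\eta/2=(\epsilon/4)^m$, the true value there is

$$\delta_d=2d+2m\log(\epsilon/4)+O(\epsilon).$$

**The meaning of machine epsilon.** Some authors give this name to $u$. With $u$ in place of $\epsilon$, the coefficient of $\cosh^2d$ in $\cosh B_d$ would be $(1+u)\eta^2/4$. This is smaller than the coefficient in (3), because $(1+u)^2(1+2u)^2<2$. Under that reading, $\delta_d\le B_d$ would be false for large $d$.

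## 7 Conclusion

The error bound of Yu and De Sa follows from iterating the error of one rounding and applying AM–GM to the distance formula. An explicit bad point shows that the bound has the right order for each fixed $m$. The error stays of order $\epsilon$ up to radius about $(m-1)\log(1/\epsilon)$, remains bounded up to about $m\log(1/\epsilon)$, and then grows like $2d$.

# Appendix

## A Proofs of Theorems

We begin with the main theorem, restated in terms of $u=\epsilon/2$.

**Theorem 1.** *If $d_H(x,O)\le d$, then $\cosh d_H(x,\hat x)\le1+u^2+u^{2m}\cosh^2d$.*

*Proof.* Applying (2) $m$ times gives $|r_m|\le u^m|a|$ for each horizontal coordinate $a$. Applying it once more, to the height, we get

$$\|x-\hat x\|^2\le u^2x_n^2+u^{2m}\|x\|^2\qquad\text{and}\qquad 2\hat x_n\ge x_n.$$

By AM–GM and (1),

$$\frac{\|x\|}{x_n}\le\frac{1+\|x\|^2}{2x_n}\le\cosh d.$$

Therefore

$$\cosh d_H(x,\hat x)-1=\frac{\|x-\hat x\|^2}{2x_n\hat x_n}\le u^2+u^{2m}\frac{\|x\|^2}{x_n^2}\le u^2+u^{2m}\cosh^2d.\qquad\square$$

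Next we read off the two regimes.

*Proof of Corollary 2.* Put $t=u^me^d$.

(a) Since $\cosh\delta\ge1+\delta^2/2$ and $\cosh d\le e^d$, Theorem 1 gives $\delta_d^2\le2u^2+2t^2$. In the first range $t\le u$, so $\delta_d\le2u=\epsilon$. In the second $t\le2^{-m}$, so $\delta_d\le2u+2t\le\epsilon+2^{1-m}$.

(b) Since $4\cosh^2d\le e^{2d}+3$, Theorem 1 gives

$$e^{\delta_d}\le2\cosh\delta_d\le2+2u^2+\tfrac32u^{2m}+\tfrac12t^2\le\tfrac12t^2\left(1+6t^{-2}\right).$$

Take logarithms and use $\log(1+s)\le s$ for the first claim. If $d\ge m\log(2/\epsilon)+1$, then $t^2\ge e^2>6$, so the right side is at most $t^2$. This is the second claim. $\square$

Finally we prove tightness.

*Proof of Theorem 3.* Put $q=u/2$, so that $\eta=uq^{m-1}$. Both $u$ and $q$ are powers of two.

*Upper bound.* Suppose $2^k\le|a|<2^{k+1}$. The spacing of floats gives $|r_1|\le u2^k$. It also shows that $|r|\le2^\ell$ implies $|r-\mathrm{fl}(r)|\le q2^\ell$ for every integer $\ell$. Hence $|r_m|\le uq^{m-1}2^k\le\eta|a|$. Now repeat the proof of Theorem 1 with $\eta$ in place of $u^m$, using $\hat x_n\ge(1-u)x_n$.

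*A bad height.* The point $(0,\dots,0,1+u)$ lies at distance $\log(1+u)\le d$ from $O$. Its height rounds to $1$ or $1+2u$, so

$$\cosh\delta_d-1\ge\frac{u^2}{2(1+u)(1+2u)}\ge\frac{u^2}{3}.\tag{4}$$

*A bad horizontal coordinate.* Define $a_1=1+u$ and $a_{j+1}=1+qa_j$. For $j\ge2$, induction gives $1<a_j<1+u$, so the unique float nearest to $a_j$ is $1$. Multiplication by $q$ preserves the set of floats. Storing $a_m$ therefore leaves the remainders $r_j=q^ja_{m-j}$ for $0\le j\le m-1$. The last of these is $q^{m-1}(1+u)$, which is midway between two consecutive floats. Thus $|r_m|=\eta$.

For $x=(a_m,0,\dots,0,y)$ with $y>0$, equations (1) and (2) now give

$$\cosh d_H(x,O)\le\frac{1+(1+u)^2+y^2}{2y},\qquad \cosh d_H(x,\hat x)-1\ge\frac{\eta^2}{2(1+u)y^2}.\tag{5}$$

Take $y=2/\cosh d\le1$. The first inequality in (5) gives $\cosh d_H(x,O)\le2/y=\cosh d$. The second then gives $\cosh\delta_d-1\ge\frac19\eta^2\cosh^2d$. Together with (4), this yields $u^2+\eta^2\cosh^2d\le12(\cosh\delta_d-1)$.

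For (3), take $y=(1+2u)/\cosh d$, with $d$ large enough that $y^2\le u$. Then $1+(1+u)^2+y^2\le2(1+2u)$, so again $d_H(x,O)\le d$. The second inequality in (5) gives (3). $\square$

## B Other Ways of Storing a Point

**Other expansions.** Theorem 1 does not depend on producing the components exactly as in section 4. Suppose only that $a=a^{(1)}+\dots+a^{(m+1)}$, where $a^{(m+1)}$ is the discarded error and $|a^{(j+1)}|\le u|a^{(j)}|$ for $1\le j\le m$. This is the decay property used in [10]. Summing a geometric series gives

$$|a|\ge\left(1-\frac{u}{1-u}\right)|a^{(1)}|\ge\frac67|a^{(1)}|,$$

so the error is at most $\frac76u^m|a|$. In the proof of Theorem 1 we may use $2\hat x_n\ge\frac74x_n$. Since $(7/6)^2<7/4$, the same bound follows.

**MCF in every coordinate.** If the height is also stored as in section 4, then $\|x-\hat x\|\le u^m\|x\|$ and $2\hat x_n\ge x_n$. The same proof gives $\delta_d\le\operatorname{arcosh}(1+u^{2m}\cosh^2d)$. For $m=1$, this implies the upper bound for ordinary floats in [10, Theorem 1].
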